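# Antithetic particle filters beyond the Monte Carlo rate, uniformly in time and state dimension, for analytic models with fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a particle filter in which selection and mutation are coupled antithetically across the whole population. Each particle keeps its usual conditional law, and the coupling uses only the weights and the noise variables along the ancestral lines. Suppose that the log-weights and the target function are analytic in these variables, with bounded oscillation and geometrically fading memory, and that the noise satisfies an exponential moment condition. With $N$ particles and $m$ noise coordinates per step, the mean squared error is then at most $CN^{-1-c/s}$, where $s\le\log(m+1)$ is an effective log-dimension of the noise. The constants do not depend on time, on the state space or on $m$. We show that the order $1/s$ of the gain is optimal among all methods that make the same number of model runs. A second parametrisation gives a polynomial gain when all arithmetic is counted, and hence unbiased likelihood estimates at a cost subquadratic in the number of observations. We also show that the permuted displacement method is not pairwise negatively associated for block sizes of 12 or more.

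**Keywords** Antithetic sampling · Curse of dimensionality · Fading memory · Particle filter · State-space models · Time-uniform convergence

## 1 Introduction

*Sequential Monte Carlo* (SMC) *methods*, or *particle filters*, follow a flow of probability measures by repeated selection and mutation of $N$ particles. With conditionally independent particles, the mean squared error (MSE) is of order $1/N$. For stable models this rate holds uniformly in time and on any state space (Del Moral 2004).

*Antithetic sampling* keeps the law of each draw and changes the joint law so that errors cancel. Bizjajeva and Olsson (2016) brought this idea into SMC by coupling the offspring of a common ancestor. They gave a criterion under which one update has a smaller asymptotic variance, and proposed extending the coupling to selection. Their gain is a constant factor. However, their blocks are defined by ancestry and need no geometry on the state space.

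The known routes to a better rate do use geometry: they sort the particles by state (L'Ecuyer et al. 2008; Gerber and Chopin 2015). In dimension $d$ and at a fixed time, Gerber and Chopin (2015) obtain an MSE of $o(1/N)$, and Li et al. (2022) obtain $O(N^{-1-4/[d(d+4)]})$ for Lipschitz models with $d\geq2$. Du et al. (2026) give a conditional rate $O(N^{-1-1/(d+2)})$ for arrays of Metropolis–Hastings chains. Gerber (2025) proves a time-uniform result for a one-dimensional linear Gaussian model. Chopin and Gerber (2017, Sect. 2.9) discuss the loss of efficiency with $d$ and attribute part of it to resampling itself. We ask whether the rate can be improved while keeping uniformity in time and in the state space.

We show that it can for analytic models with fading memory. The idea is to describe a particle by the noise variables along its ancestral line, and to couple the particles so that sampling errors cancel for low-degree polynomials in the most recent of these variables. The algorithm is given in Sect. 2. Under Assumptions (A1) and (A2) of Sect. 3, we prove the following.

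- The MSE is at most $CN^{-1-c\varepsilon/s}$ at all times. Each step uses $N$ model runs and $O(N^{1+\varepsilon}\log^2N)$ other operations (Theorem 1). Here $s\le\log(m+1)$, and $s$ stays bounded as $m\to\infty$ if the influence of the noise coordinates decays polynomially.
- Over the same class of models, no method with as many model runs has a worst-case MSE below $N^{-1-C/s}$ for large $N$, even if it inspects the states (Theorem 2).
- With $\mathcal W$ operations per step in total, an MSE of order $\mathcal W^{-1-\theta}$ is attainable, where $\theta>0$ does not depend on the state space (Theorem 3).

To our knowledge, these are the first polynomial improvements of the particle filter rate that are uniform in time and state dimension. They require more regularity than the fixed-dimensional results above. Sect. 4 gives examples, and the proofs are in Appendix A.

Several tools are borrowed. Algorithm 1 is the self-balancing walk of Alweiss et al. (2021); its analysis uses devices of Dwivedi and Mackey (2024) and Harshaw et al. (2024). Bansal and Jiang (2025) and Chen et al. (2025) apply this walk to static integration, and the latter prove bounds of the same type as Proposition 2. Sending particle counts down a tree follows Crisan and Lyons (2002). The conformal map in Lemma 3 is the interpolation device of Barvinok (2016), and the lower bound adapts the Schur product argument of Vybíral (2020).

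### 1.1 Notation and definitions

Let $\Xi$ be a measurable space and $\lambda=\lambda_1\otimes\dots\otimes\lambda_m$ a probability measure on $\mathbb R^m$. Each $\lambda_j$ is carried by a closed interval $\mathsf I_j\ni0$, possibly unbounded, and $\mathsf I\triangleq\prod_j\mathsf I_j$. Consider kernels
$$L_n(\xi,f)\triangleq\int G_n(\xi,u)\,f(F_n(\xi,u))\,\lambda(\mathrm du),\qquad n\ge1,$$
where $F_n$ is the mutation map and $G_n>0$ the weight function. We call $u$ a *seed*.

Fix an initial state $\xi_0$. Then $\xi_n=F_n(\xi_{n-1},u_n)$ is a function of the *history* $u_{1:n}\in\mathsf I^n$, and so are $G_n$ and every target function. On histories, the Feynman–Kac flow is
$$\nu_n(\mathrm du_{1:n})\triangleq Z_n^{-1}\prod_{t=1}^nG_t(u_{1:t})\,\lambda(\mathrm du_t),\tag{1}$$
where $Z_n$ is the normalising constant.

A *model run* consists of generating one seed by inversion and evaluating $F_n$ and $G_n$ once. An *operation* is a real arithmetic operation, a comparison, a rounding, a memory access or a uniform draw. The Euclidean norm is $|\cdot|$.

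The seed coordinates carry integer *grades* $1=\gamma_1\le\dots\le\gamma_m$, a high grade indicating little influence. One may always take $\gamma_j\equiv1$. Define $s$ by
$$e^{-s}+\sum_{j=1}^me^{-s\gamma_j}=1.\tag{2}$$
Then $\log2\le s\le\log(m+1)$. If $\gamma_j\ge\eta\log j$ for some $\eta>0$, then $s$ is bounded in terms of $\eta$ alone.

### 1.2 List of notation

| Notation | Definition |
|---|---|
| $\nu_n$, $Z_n$ | (1) |
| $\gamma_j$, $s$ | Grades and effective log-dimension, (2) |
| $\Lambda$ | $2+6\log N$ |
| $R$ | Number of halvings in Algorithm 2 |
| $J$, $k$, $w$ | Depth, degree and refinement, Sect. 2.2 |
| $\mathsf G$ | (3) |
| $\psi$, $K$ | Feature vector and its length, (4) |
| $\pi_n^N$, $\nu_n^N$, $Z_n^N$ | Algorithm 3 |
| $\mathsf D$, $[\varphi]$ | Sect. 3.1 |

## 2 Particle filter with antithetic selection and mutation

### 2.1 Large antithetic blocks

We need antithetic blocks that grow with $N$. Bizjajeva and Olsson (2016) use the *permuted displacement method* of Arvidsen and Johnsson (1982). With $r_1$ uniform and $\{\cdot\}$ the fractional part, it returns a uniformly random permutation $U_1,\dots,U_\alpha$ of
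$$r_1,\qquad r_i=\{2^{i-2}r_1+1/2\}\quad(2\le i<\alpha),\qquad r_\alpha=1-\{2^{\alpha-2}r_1\}.$$
Variables are *pairwise negatively associated* (PNA) if nondecreasing functions of any two of them have nonpositive covariance. Craiu and Meng (2005) proved this property for $\alpha=3$, and Bizjajeva and Olsson (2016) record larger $\alpha$ as open. It fails in general.

**Proposition 1** *For $\alpha\ge6$,*
$$\operatorname{Cov}\big[\mathbb 1\{U_1<\tfrac1{16}\},\mathbb 1\{U_2>\tfrac{15}{16}\}\big]=\frac{11-\alpha}{128\,\alpha(\alpha-1)}.$$
*Hence the permuted displacement method is not PNA for any $\alpha\ge12$.*

We therefore use a different construction, which cancels sampling errors for a prescribed vector of functions. Its building block is Algorithm 1, where $\Lambda\triangleq2+6\log N$.

> **Algorithm 1** Antithetic signs
>
> **Require:** $y_1,\dots,y_{N'}\in\mathbb R^K$ with $N'\le N$ and $|y_i|\le1$.
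> 1. Set $\Sigma\leftarrow0$.
> 2. For $i=1,\dots,N'$, draw $\varsigma_i\in\{-1,1\}$ whose conditional mean is $-\langle\Sigma,y_i\rangle/\Lambda$ truncated to $[-1,1]$, and set $\Sigma\leftarrow\Sigma+\varsigma_iy_i$.

For a box $\mathsf A$, let $\varphi_{\mathsf A}$ be the average of a function $\varphi$ over $\mathsf A$. If $\mathsf A$ is cut into halves $\mathsf A^\pm$, put $\Delta_{\mathsf A}\varphi\triangleq(\varphi_{\mathsf A^+}-\varphi_{\mathsf A^-})/2$.

> **Algorithm 2** An antithetic block of $N$ uniform points
>
> **Require:** $\psi:(0,1)^{m+1}\to\mathbb R^K$ with $|\psi|\le1$, and a list of $R$ axes, with repetitions allowed.
> 1. Give the whole cube the count $N$.
> 2. For each axis in the list:
>    - halve every box $\mathsf A$ with count $N_{\mathsf A}>0$ along this axis;
>    - obtain signs $\varsigma_{\mathsf A}$ for the boxes with odd count by applying Algorithm 1 to the vectors $\Delta_{\mathsf A}\psi$, and put $\varsigma_{\mathsf A}\leftarrow0$ for the others;
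>    - give $\mathsf A^\pm$ the counts $(N_{\mathsf A}\pm\varsigma_{\mathsf A})/2$.
> 3. Draw $N_{\mathsf A}$ independent uniform points in each final box $\mathsf A$. Return all points in uniformly random order as $V^1,\dots,V^N$.

Points in the same box are thus split into antithetic pairs, and the leftover points of different boxes are balanced against each other.

### 2.2 Coupling through the ancestral seeds

Fix integers $J\ge1$ and $k\ge w\ge1$; Theorem 1 uses only $w=1$. Call coordinate $j$ *active* if $\gamma_j\le k$, and let $m_k$ be the number of active coordinates. Put
$$\gamma_j'\triangleq\max(\gamma_j,w),\qquad M_j\triangleq4^{\gamma'_j-\gamma_j}.$$
For real $x$, let $b_j(x)$ be $x$ rounded towards zero to a multiple of $1/M_j$. Let $v_j(x)$ be $M_j(x-b_j(x))$ rounded towards zero to a multiple of $2^{-k}$.

Write $(u_a)$ for the $mJ$ coordinates of the last $J$ seeds of a history, taking seeds before time 1 to be zero. Each index $a$ inherits the notation of its coordinate $j$. Define
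$$\mathsf G\triangleq\Big\{u:\sum_a\gamma_a\lfloor|u_a|\rfloor\le k\Big\}\tag{3}$$
and the *features*
$$\psi_{\mathbf b,p}(u)\triangleq K^{-1/2}\prod_{a\text{ active}}\mathbb 1\{b_a(u_a)=\mathbf b_a\}\,v_a(u_a)^{p_a}.\tag{4}$$
Here $\mathbf b$ ranges over the values of $(b_a(u_a))_{a\text{ active}}$ on $\mathsf G$, and $p$ over the multi-indices with $\sum_a\gamma'_ap_a\le k$. The number of pairs $(\mathbf b,p)$ is $K$, so that $|\psi|\le1$.

In each active coordinate, $\psi$ is a step function whose jumps lie in a fixed set of at most $Q\triangleq2(k+1)2^k4^w$ points. Put $\ell\triangleq\lceil\log_2(N^2+Nm_kQ)\rceil$.

> **Algorithm 3** Antithetic particle filter, step $t$
>
> **Require:** $\nu_{t-1}^N=\sum_i\omega^i\delta_{u^i_{1:t-1}}$ and $Z^N_{t-1}$. Initially the histories are empty, $\omega^i=1/N$ and $Z_0^N=1$.
> 1. For $x=(x_0,\dots,x_m)$, let $\Gamma_t(x)$ be the history obtained by selecting an ancestor from $(\omega^i)$ by inversion at $x_0$ and appending the seed whose $j$th coordinate is the $x_j$-quantile of $\lambda_j$.
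> 2. Run Algorithm 2 with $\psi\circ\Gamma_t$, halving first axis 0 and then each active axis, $\ell$ times each. Thus $R=(m_k+1)\ell$.
> 3. Run the model for the new particles $\Gamma_t(V^1),\dots,\Gamma_t(V^N)$, and let $\pi_t^N$ be their empirical measure.
> 4. Set $\nu_t^N(f)\leftarrow\pi_t^N(G_tf)/\pi_t^N(G_t)$ and $Z_t^N\leftarrow Z_{t-1}^N\pi_t^N(G_t)$.

A particle needs to store only its state and its last $J$ seeds. The coupling uses neither the states nor the target function. We also allow $J=0$, meaning $\psi=0$ and $R=0$, which is the standard filter.

## 3 Theoretical results

### 3.1 Some notation and definitions

Fix $B\ge1$, $\rho\in(0,1)$ and $\tau\in(0,1/4]$, and let
$$\mathsf D\triangleq\{z\in\mathbb C^m:\operatorname{dist}(z_j,\mathsf I_j)<\tau e^{\gamma_j-1}\text{ for all }j\}.$$

**Definition 1** (*analytic fading memory*) For $\varphi:\mathsf I^n\to\mathbb R$, we write $[\varphi]\le A$ if $\varphi$ has a holomorphic extension to $\mathsf D^n$ such that, for $0\le i\le n$,
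$$|\varphi(z)-\varphi(z')|\le A\rho^i\quad\text{whenever $z,z'\in\mathsf D^n$ have the same last $i$ seeds.}$$

The case $i=0$ bounds the oscillation of $\varphi$. Our assumptions are as follows.

(A1) $[\log G_n]\le B$ for all $n$.

(A2) $\int\exp\big(\sum_j\gamma_j\lfloor|u_j|\rfloor\big)\,\lambda(\mathrm du)\le e^B$.

Assumption (A2) is automatic for seeds in $(-1,1)^m$. We do not require transition densities or a Doeblin condition on $\Xi$. From now on, $c$ and $C$ denote positive constants depending only on $(B,\rho,\tau)$.

### 3.2 Theoretical properties of Algorithm 2 and Algorithm 3

The first result uses neither (A1) nor (A2).

**Proposition 2** *Suppose that the final boxes of Algorithm 2 on which $\psi$ is not constant have total volume at most $1/N$. Then each $V^i$ is uniform. Moreover, for bounded measurable $\varphi$ and all $\beta\in\mathbb R^K$,*
$$\operatorname{Var}\Big[\frac1N\sum_i\varphi(V^i)\Big]\le\frac{\Lambda}{\Lambda-1}\,\frac{\operatorname{Var}[\varphi(V^1)-\langle\beta,\psi(V^1)\rangle]}{N}+\frac{(R+1)(\Lambda|\beta|^2+\|\varphi\|_\infty^2)}{N^2}.\tag{5}$$

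In Algorithm 3, the volume in question is at most $(N+m_kQ)2^{-\ell}\le1/N$. Given the past, each new particle therefore has the law $\nu^N_{t-1}\otimes\lambda$, as in the standard filter.

**Remark 1** For $\beta=0$, the first term in (5) is the variance under independent sampling times $1+O(1/\log N)$. When $R=o(N)$, an update thus loses nothing asymptotically, whatever the bounded function $\varphi$.

The main result is the following.

**Theorem 1** *Assume (A1) and (A2). Let $\varepsilon\in(0,1]$ and $N\ge2$. One can choose $(J,k,w)$, in terms of $(N,\varepsilon,s,B,\rho,\tau)$ only, so that the following holds with*
$$\delta=CN^{-1-c\varepsilon/s}.$$
*For all $n\ge1$ and all $f$ with $[f]\le1$,*
$$\mathbb E|\nu_n^N(f)-\nu_n(f)|^2\le\delta,\qquad\mathbb EZ_n^N=Z_n,\qquad\operatorname{Var}[Z_n^N/Z_n]\le(1+\delta)^n-1.\tag{6}$$
*Each step of Algorithm 3 uses $N$ model runs and at most $CN^{1+\varepsilon}\log^2N$ further operations.*

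**Remark 2** The constants do not depend on $m$. To make $N\delta$ smaller than any fixed number, a number of particles polynomial in $m$ is enough, on every state space and at all times.

### 3.3 Optimality and total cost

*Algorithm 3 vs. arbitrary methods*

The order $1/s$ cannot be improved, for any choice of grades.

**Theorem 2** *Fix $m$ and the grades. Let $\lambda_j$ be uniform on $\{-\frac12,\frac12\}$, $\mathsf I_j=[-\frac12,\frac12]$ and $G_t\equiv1$, so that (A1) and (A2) hold. For all sufficiently large $N$ there is a horizon $n$ with the following property. Every randomised, adaptive estimator $\hat\nu(f)$ that evaluates $f$ at no more than $nN$ points of $\mathsf I^n$ satisfies*
$$\sup_{[f]\le1}\mathbb E|\hat\nu(f)-\nu_n(f)|^2\ge N^{-1-C/s}.$$

To read this as a statement about model runs, let the state consist of the history and, at time $n$, the value of $f$ on it. The target is then a coordinate of the state, and a model run reveals at most one value of $f$. This state space grows with $N$, so the theorem does not exclude faster rates in a fixed dimension.

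*Algorithm 3 vs. the standard filter at equal cost*

Theorem 1 measures efficiency in model runs, and its overhead $N^\varepsilon$ may exceed its gain. Taking $w>1$ makes the features sparse and gives a gain even when a model run costs only one operation.

**Theorem 3** *There is $\sigma>0$, depending only on $(B,\rho,\tau)$, with the following property. Assume (A1), (A2) and*
$$\sum_je^{-\sigma\gamma_j}\le S$$
*for some $S\ge1$. Then there are $\theta,C'>0$, depending only on $(B,\rho,\tau,S)$, such that for every $\mathcal W\ge C'$ one can choose $(N,J,k,w)$ for which (6) holds with $\delta=C'\mathcal W^{-1-\theta}$ and each step uses at most $\mathcal W$ model runs and operations in total.*

One may always take $S=m$. If the grades are the first $m$ terms of a sequence with $\gamma_j/\log j\to\infty$, then $S$ is bounded independently of $m$.

## 4 Application to state-space models

Let $E$ be a real Banach space, complexified with the norm $\|x+\mathrm iy\|=\sup_\phi\|x\cos\phi+y\sin\phi\|$. Put $\|z\|_\gamma\triangleq\max_je^{1-\gamma_j}|z_j|$. Let $\mathsf C\ni\xi_0$ be a convex subset of $E$ with $F_n(\mathsf C\times\mathsf I)\subseteq\mathsf C$. Let $\mathsf U_r$ be the complex $r$-neighbourhood of $\mathsf C\times\mathsf I$ for the maximum of the two norms.

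**Proposition 3** *Let $0<r\le1\le\bar B$. Suppose that, for all $n$, the maps $F_n$ and $\log G_n$ extend holomorphically to $\mathsf U_r$ and satisfy there*
$$\|F_n(x,z)-F_n(x',z')\|\le\bar B(1+\|z-z'\|_\gamma),\qquad|\log G_n(x,z)-\log G_n(x',z')|\le\bar B.$$
*Suppose also that $\|\partial_xF_n\|\le\rho_0<1$ on $\mathsf C\times\mathsf I$. Then (A1) holds with $(B,\rho,\tau)$ depending only on $(r,\bar B,\rho_0)$. Moreover, $[f(\xi_n)]\le B$ for every $f$ that is real on $\mathsf C$, and holomorphic with oscillation at most $\bar B$ on the complex $r$-neighbourhood of $\mathsf C$.*

### 4.1 Optimal filtering

In the examples, $X_n$ is the hidden state and the observations $Y_n$ are held fixed. The law of $\xi_n$ under $\nu_n$ is the filter distribution, and $Z_n$ is the likelihood.

**Example 1** (*Recurrent network*) In $\mathbb R^d$, let
$$X_n=A\tanh(X_{n-1})+U_n,\qquad Y_n=\langle o,X_n\rangle+V_n.$$
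Suppose that the absolute row sums of $A$ are at most $\rho_0<1$ and that $\|o\|_1\le1$. The coordinates of $U_n$ are independent with values in $(-1,1)$, and $V_n$ has a fixed Student distribution.

For the bootstrap filter, Proposition 3 applies with the maximum norm, $X_0\in\mathsf C=[-2,2]^d$ and $\gamma_j\equiv1$. Indeed, the Student log-density has a bounded derivative on a strip around the real axis. The filter mean of each coordinate is therefore estimated with MSE at most $CN^{-1-c\varepsilon/\log(d+1)}$. The constants are the same for all $d$, all $n$ and all observation records.

**Example 2** (*Gaussian noise and the optimal kernel*) In a Euclidean space of any dimension, let
$$X_n=A(X_{n-1})+W_n,\qquad Y_n=OX_n+V_n,$$
with centred Gaussian noises and linear $O$. The optimal kernel is Gaussian with mean $(\mathrm{Id}-\mathcal KO)A(x)+\mathcal KY_n$, where $\mathcal K$ is the Kalman gain. The weight is a Gaussian density in $Y_n-OA(x)$.

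Suppose that $A$ is bounded and holomorphic on a uniform complex neighbourhood of the real space, and that the observations are bounded. Suppose that $(\mathrm{Id}-\mathcal KO)A$ is a strict contraction, a condition of the type used by Kelly and Stuart (2019); $A$ itself may expand. Finally, let the standard deviations of the optimal kernel along its principal axes be at most a constant times $\alpha_j$, where $1=\alpha_1\ge\alpha_2\ge\dots>0$ and $\sum_{j\ge1}\alpha_j^p<\infty$ for some $p<2$.

Take $\gamma_j=1+\lfloor\frac{2-p}4\log(1/\alpha_j)\rfloor$. Write the $j$th standard normal variable as $\sigma_ju_j$, with $\sigma_j^2=2(\gamma_j+1+2\log j)$. Then
$$\int e^{\gamma_j\lfloor|u_j|\rfloor}\,\mathrm d\lambda_j\le1+2j^{-2},\qquad\sum_{j\ge1}\alpha_j^2\sigma_j^2e^{2\gamma_j}<\infty.$$
The first bound gives (A2), and the second gives the Lipschitz condition in $z$ of Proposition 3. Also, $s$ is bounded. Theorem 1 therefore gives the same improved rate for all discretisations of an infinite-dimensional model that satisfy these conditions with common bounds. If $\alpha_j$ decays faster than every power of $j$, so does Theorem 3.

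**Example 3** (*Finitely many unstable modes*) Let $X_n=(X_n',X_n'')\in\mathbb R^m\times E''$, with
$$X'_n=A'(X_{n-1})+W_n,\qquad X''_n=A''(X_{n-1}).$$
The coordinates of $W_n$ are independent with logistic density $1/(2\cosh^2x)$. Suppose that $A'$, $A''$ and the log-likelihoods $\log g_n$ are holomorphic and uniformly bounded on a uniform complex neighbourhood of the real space. The only contraction we assume is $\|\partial_{x''}A''\|\le\rho_0<1$.

As in the reduction of Kuksin and Shirikyan (2000), use the new low modes as the seed, drawn from the law of $W_n$:
$$F_n(x,u)=(u,A''(x)),\qquad G_n(x,u)=g_n(F_n(x,u))\prod_j\frac{\cosh^2u_j}{\cosh^2(u_j-A'_j(x))}.$$
The function $\log\cosh$ has a bounded derivative on a strip. For a large constant $H$, the map $F_n$ is a contraction in $x$ for the norm $\max(H|x'|,\|x''\|)$. Hence (A1) and (A2) hold with $\gamma_j\equiv1$. The constants depend on $m$ but not on the dimension of $E''$.

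### 4.2 Approximation of the likelihood

**Corollary 1** *Under the assumptions of Theorem 3, a positive unbiased estimate of $Z_n$ with relative variance at most $e-1$ can be computed with $O(n^{1+1/(1+\theta)})$ model runs and operations.*

This follows from (6) by choosing $\mathcal W$ so that $\delta\le1/n$. The corresponding bound for the standard filter is $O(n^2)$.

## 5 Conclusion

For analytic models with fading memory, antithetic coupling through the ancestral seeds improves the convergence exponent of a particle filter, uniformly in time and in the state space. In terms of model runs, the best possible improvement has order $1/s$.

The constant $c$ is small and has not been optimised, and the exponent in Theorem 3 is not claimed to be optimal. Assumption (A1) bounds the oscillation of the log-weights, so the results do not address weight collapse under highly informative observations. They also do not cover the ARCH and growth models of Bizjajeva and Olsson (2016). It remains open whether a gain of order $1/s$ is possible in total cost.

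## A Proofs

### A.1 Proof of Proposition 1

Call $r_i$ *low* if $r_i<1/16$ and *high* if $r_i>15/16$. Up to null sets, each such event prescribes four consecutive binary digits of $r_1$:

| Variable | Digits skipped | Low | High |
|---|---|---|---|
| $r_1$ | $0$ | 0000 | 1111 |
| $r_i$, $2\le i<\alpha$ | $i-2$ | 1000 | 0111 |
| $r_\alpha$ | $\alpha-2$ | 1111 | 0000 |

For two such events, 256 times the covariance is $-1$ if the patterns conflict, and $2^h-1$ if they agree on an overlap of $h\ge0$ digits. Sum this over $i<i'$, with $r_i$ low and $r_{i'}$ high.

- Pairs of middle variables at distances $1,2,3$ contribute $-(\alpha-3)-(\alpha-4)+(\alpha-5)$.
- The pairs $(r_1,r_{i'})$ with $i'=2,\dots,5$ contribute $-1-1-1+1$.
- The pairs $(r_i,r_\alpha)$ with $i=\alpha-1,\alpha-2,\alpha-3$ contribute $7+3+1$.

All other pairs contribute zero, so the total is $11-\alpha$. Complementing all digits gives the same total for $i>i'$. Averaging over the $\alpha(\alpha-1)$ ordered pairs proves the formula. For $\alpha\ge12$, the nondecreasing functions $-\mathbb 1\{U_1<1/16\}$ and $\mathbb 1\{U_2>15/16\}$ thus have positive covariance. □

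### A.2 Proof of Proposition 2

**Lemma 1** *The signs of Algorithm 1 are centred. For all real $\varphi_1,\dots,\varphi_{N'}$ and $\beta\in\mathbb R^K$,*
$$\mathbb E\Big(\sum_i\varsigma_i\varphi_i\Big)^2\le\frac\Lambda{\Lambda-1}\sum_i(\varphi_i-\langle\beta,y_i\rangle)^2+\Lambda|\beta|^2+\max_i\varphi_i^2.$$

*Proof* The law of the signs is invariant under a global sign change, so they are centred.

Consider a modified run that uses the real value $\varsigma_i'=-\langle\Sigma,y_i\rangle/\Lambda$ whenever this lies outside $[-1,1]$, and otherwise draws $\varsigma'_i$ as in Algorithm 1. Couple the two runs so that they agree until this first happens. With $e_i$ the standard basis of $\mathbb R^{N'}$, put
$$\tilde y_i\triangleq(\sqrt{\Lambda-1}\,e_i,\;y_i),\qquad T_i\triangleq\sum_{l\le i}\varsigma'_l\tilde y_l,\qquad P_i\triangleq\mathrm{Id}-\tilde y_i\tilde y_i^{\mathsf T}/\Lambda.$$
Since $\langle T_{i-1},\tilde y_i\rangle=\langle\Sigma,y_i\rangle$, we have $T_i=P_iT_{i-1}+\eta_i\tilde y_i$. Given the past, $\eta_i$ is centred and lies in an interval of length 2. As $|\tilde y_i|^2\le\Lambda$, every vector $x$ satisfies
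$$\Lambda|P_ix|^2+\langle x,\tilde y_i\rangle^2\le\Lambda|x|^2.$$
Hoeffding's lemma and induction give $\mathbb E\exp\langle x,T_i\rangle\le\exp(\Lambda|x|^2/2)$ for all $x$. In particular, $\mathbb E\langle x,T_i\rangle^2\le\Lambda|x|^2$.

The choice $x=\big(((\varphi_i-\langle\beta,y_i\rangle)/\sqrt{\Lambda-1})_i,\beta\big)$ bounds the second moment for the modified run by the first two terms of the lemma. The choice $x=\pm(0,y_i)$ and Markov's inequality show that the runs differ with probability at most $2Ne^{-\Lambda/2}\le N^{-2}$. On that event, the square is at most $N^2\max_i\varphi_i^2$. □

Let $\mathcal P_r$ be the deterministic partition obtained by halving all boxes, including empty ones, along the first $r$ axes of the list. Write $|\mathsf A|$ for volume. As the signs are centred, $\mathbb EN_{\mathsf A}=N|\mathsf A|$. Hence each $V^i$ is uniform, and $\mathbb P(N_{\mathsf A}\text{ is odd})\le N|\mathsf A|$.

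The sums $\sum_{\mathsf A\in\mathcal P_r}N_{\mathsf A}\varphi_{\mathsf A}$ for $0\le r\le R$, followed by $\sum_i\varphi(V^i)$, form a martingale. Put $\bar\varphi\triangleq\varphi-\langle\beta,\psi\rangle$. The increment after level $r<R$ is $\sum_{\mathsf A}\varsigma_{\mathsf A}\Delta_{\mathsf A}\varphi$. By Lemma 1, its second moment is at most
$$\frac{\Lambda N}{\Lambda-1}\sum_{\mathsf A\in\mathcal P_r}|\mathsf A|(\Delta_{\mathsf A}\bar\varphi)^2+\Lambda|\beta|^2+\|\varphi\|_\infty^2.$$
The last increment has second moment $N\sum_{\mathsf A\in\mathcal P_R}|\mathsf A|\operatorname{Var}_{\mathsf A}\varphi$. By the inequality $(x+y)^2\le\frac\Lambda{\Lambda-1}x^2+\Lambda y^2$ and the hypothesis on $\psi$, this is at most
$$\frac{\Lambda N}{\Lambda-1}\sum_{\mathsf A\in\mathcal P_R}|\mathsf A|\operatorname{Var}_{\mathsf A}\bar\varphi+\Lambda|\beta|^2.$$
By orthogonality of martingale differences,
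$$\sum_{r<R}\sum_{\mathsf A\in\mathcal P_r}|\mathsf A|(\Delta_{\mathsf A}\bar\varphi)^2+\sum_{\mathsf A\in\mathcal P_R}|\mathsf A|\operatorname{Var}_{\mathsf A}\bar\varphi=\operatorname{Var}\bar\varphi(V^1).$$
Adding the bounds and dividing by $N^2$ gives (5). □

### A.3 Proof of Theorem 1

Fix $n$ and $f$ with $[f]\le1$. We may assume $f(0)=0$, so that $|f|\le1$ on $\mathsf D^n$. Put $B'\triangleq B/(1-\rho)$. For $1\le t\le n$, $z\in\mathsf D^t$ and $u=u_{t+1:n}\in\mathsf I^{n-t}$, define
$$\Phi_t(z,u)\triangleq\sum_{l=t}^n\log G_l(z,u_{t+1:l}),\qquad H_t^f(z)\triangleq\frac{\int f(z,u)e^{\Phi_t(z,u)}\lambda^{\otimes(n-t)}(\mathrm du)}{\int e^{\Phi_t(0,u)}\lambda^{\otimes(n-t)}(\mathrm du)}.$$
Define $H_t$ in the same way with $f$ replaced by 1. The sampling error at time $t$ affects the output through these two functions.

**Lemma 2**

(i) *On $\mathsf D^t$, both $|H_t|$ and $|H_t^f|$ are at most $e^{B'}$. Also $[H_t]\le C$ and $[H_t^f]\le C$.*

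(ii) *On $\mathsf I^t$, the ratio of any two values of $H_t$ is at most $e^{B'}$. In particular, $H_t\ge e^{-B'}$ there.*

(iii) *The oscillation of $h_t\triangleq H_t^f/H_t$ on $\mathsf I^t$ is at most $Ce^{-c(n-t)}$.*

*Proof* If $z,z'$ have the same last $i$ seeds, summing (A1) gives
$$|\Phi_t(z,u)-\Phi_t(z',u)|\le B'\rho^i.\tag{7}$$
Now $H_t^f(z)$ is the average of $f(z,u)\exp(\Phi_t(z,u)-\Phi_t(0,u))$ under a probability measure that does not depend on $z$. This gives (i), with $C=(1+B')e^{B'}$. Part (ii) follows from (7) with $i=0$ and $H_t(0)=1$.

For (iii) we use an argument of Doeblin–Fortet type. For real $z$, let $\mathsf P_z$ be the law of $u$ with density proportional to $e^{\Phi_t(z,u)}$. For $t+l\le n$,
$$h_t(z)=\int h_{t+l}(z,u_{t+1:t+l})\,\mathsf P_z(\mathrm du).$$
If $z,z'$ share their last $i$ seeds, then $\mathsf P_z\ge\exp(-2B'\rho^i)\mathsf P_{z'}$ by (7).

Let $o_t$ be the oscillation of $h_t$. Let $d_t$ be the supremum of $\rho^{-i}|h_t(z)-h_t(z')|$ over all $i$ and all such real pairs. Then
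$$|h_t(z)-h_t(z')|\le\rho^{i+l}d_{t+l}+(1-e^{-2B'\rho^i})o_{t+l}.$$
With $\eta\triangleq e^{-2B'}$, it follows that
$$o_t\le\rho^ld_{t+l}+(1-\eta)o_{t+l},\qquad d_t\le\rho^ld_{t+l}+2B'o_{t+l}.$$
Taking $t+l=n$ shows that $o_t\le d_t\le1+2B'$ for all $t$. Put $\vartheta\triangleq\eta/(4B')$ and fix $l$ with $\rho^l(1+\vartheta)\le\vartheta/2$. Then
$$o_t+\vartheta d_t\le(1-\eta/2)(o_{t+l}+\vartheta d_{t+l}),$$
and iteration proves (iii). □

The next lemma gives an approximation error with no dependence on the number of variables.

**Lemma 3** *There are $q\in(0,1)$ and $C_0\geq1$, depending only on $\tau$, with the following property. If $[\varphi]\le1$ and $|\varphi|\le1$ on $\mathsf D^t$, then some $\beta$ with $|\beta|\le KC_0^k$ satisfies*
$$|\langle\beta,\psi\rangle|\le C_0\ \text{ on }\mathsf I^t,\qquad|\varphi-\langle\beta,\psi\rangle|\le\rho^J+C_0q^k\ \text{ on }\mathsf G.$$

*Proof* Setting all but the last $J$ seeds to zero changes $\varphi$ by at most $\rho^J$. We may therefore regard $\varphi$ as a function on $\mathsf D^J$.

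Let $\Omega\triangleq\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\tau\}$. Choose a conformal map $\chi$ of the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi(q)=1$ for some $q\in(0,1)$. Since $|\chi|<5/4$, the Schwarz lemma gives $q\ge4/5$.

Fix a vector $\mathbf b$ from (4) and extend it by zero to the inactive coordinates; then $\mathbf b\in\mathsf I^J$. Call a real vector $v$ *admissible* if $|v_a|\le1$ and $\mathbf b_a+v_a/M_a\in\mathsf I_a$ for all $a$. For such $v$, put
$$g(\zeta)\triangleq\varphi\big((\mathbf b_a+\zeta^{\gamma_a'}v_a/M_a)_a\big).$$
For $\zeta=x\in[0,1]$, the argument lies in $\mathsf I^J$. If $|\zeta-x|<\tau$, then
$$|\zeta^{\gamma_a'}-x^{\gamma_a'}|<\gamma'_a(5/4)^{\gamma_a'-1}\tau\le\tau e^{\gamma'_a-1}\le M_a\tau e^{\gamma_a-1}.$$
Hence $g$ is holomorphic and bounded by 1 on $\Omega$, and the Taylor coefficients of $g\circ\chi$ at zero have modulus at most 1. Let $P_{\mathbf b}(v)$ be the value at $q$ of the Taylor polynomial of degree $k$ of $g\circ\chi$. Then
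$$|P_{\mathbf b}(v)|\le\frac1{1-q},\qquad|g(1)-P_{\mathbf b}(v)|\le\frac{q^{k+1}}{1-q}.\tag{8}$$

Let $\varphi_p$ be the Taylor coefficients of $v\mapsto\varphi((\mathbf b_a+v_a/M_a)_a)$ at zero, and put $\|p\|\triangleq\sum_a\gamma'_ap_a$. Near zero, $g(\zeta)=\sum_p\varphi_pv^p\zeta^{\|p\|}$. Since $\chi(0)=0$,
$$P_{\mathbf b}(v)=\sum_{\|p\|\le k}\varphi_p\,\chi_{\|p\|}\,v^p,$$
where $\chi_i$ is the value at $q$ of the Taylor polynomial of degree $k$ of $\chi^i$. Thus $P_{\mathbf b}$ involves only the monomials in (4), and in particular only active coordinates. Cauchy's estimates give $|\varphi_p|\le\tau^{-k}$ and $|\chi_i|\le(5/4)^k/(1-q)$ for the terms that occur.

Let $\beta_{\mathbf b,p}$ be the real part of $K^{1/2}\varphi_p\chi_{\|p\|}$. Then $|\beta|\le KC_0^k$ for a suitable $C_0$. For $u\in\mathsf I^J$, the value $\langle\beta,\psi(u)\rangle$ is either zero or $\operatorname{Re}P_{\mathbf b}(v)$, with $\mathbf b_a=b_a(u_a)$ and $v_a=v_a(u_a)$ on the active coordinates. Completing $v$ by zeros makes it admissible, so (8) gives the first bound.

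If $u\in\mathsf G$, every inactive coordinate has $|u_a|<1$ and $M_a=1$. We may then complete $v$ by $v_a=u_a$ instead. This gives $g(1)=\varphi(\bar u)$ for a point $\bar u\in\mathsf I^J$ with $\|\bar u-u\|_\infty\le2^{-k}$. Cauchy's estimate along the segment from $u$ to $\bar u$ yields
$$|\varphi(u)-\varphi(\bar u)|\le2^{-k}/\tau\le q^k/\tau.$$
Together with (8), this proves the second bound. □

Fix an integer $\kappa$ with $q^\kappa\le\rho$ and $\kappa\ge4B'+2\log(1/\rho)$. From now on, $k\triangleq\kappa J$.

**Lemma 4** *Suppose that $J=0$, or that $k\geq w$ and*
$$(R+1)\Lambda K^2C_0^{2k}\le N\rho^{2J}.\tag{9}$$
*Then (6) holds with $\delta=C\rho^{3J/2}/N$.*

*Proof* Let $\mathcal F_t$ be generated by the first $t$ steps, and put $\mu_t^N\triangleq\nu_{t-1}^N\otimes\lambda=\mathbb E[\pi_t^N\mid\mathcal F_{t-1}]$. For bounded $\varphi$ determined by $\mathcal F_{t-1}$, (5) with $\beta=0$ gives
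$$\operatorname{Var}[\pi_t^N(\varphi)\mid\mathcal F_{t-1}]\le3\|\varphi\|_\infty^2/N.\tag{10}$$
For $\varphi\in\{H_t,H_t^f\}$, Lemmas 2 and 3, together with (5) and (9), give
$$\operatorname{Var}[\pi_t^N(\varphi)\mid\mathcal F_{t-1}]\le C\big(\rho^{2J}+\mu_t^N(\mathsf G^c)\big)/N.\tag{11}$$
If $J=0$, then $\mathsf G^c$ is empty and (11) follows from (10).

By (A1), $\nu_l^N\le e^B\pi_l^N$ for all $l$. Put $t_0\triangleq\max(t-J,0)$ and take successive conditional expectations back to time $t_0$. Markov's inequality and (A2) then give
$$\mathbb E[\mu_t^N(\mathsf G^c)\mid\mathcal F_{t_0}]\le e^{BJ}\lambda^{\otimes J}(\mathsf G^c)\le e^{2BJ-k}\le e^{-2B'J}\rho^{2J}.\tag{12}$$

*The filter.* For $t<n$, the functions $H_t^f$ and $H_t$ are the same constant multiple of $G_t\int H^f_{t+1}\,\mathrm d\lambda$ and $G_t\int H_{t+1}\,\mathrm d\lambda$, respectively. Put $\bar h_t\triangleq\mu_t^N(H_t^f)/\mu_t^N(H_t)$. Then $\bar h_1=\nu_n(f)$. The ratio $\pi_t^N(H_t^f)/\pi_t^N(H_t)$ equals $\bar h_{t+1}$ for $t<n$ and $\nu_n^N(f)$ for $t=n$. Therefore
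$$\nu_n^N(f)-\nu_n(f)=\sum_{t=1}^n\frac{\pi_t^N(H_t^f-\bar h_tH_t)}{\pi_t^N(H_t)}.$$
The denominators are at least $e^{-B'}$, and the numerators are conditionally centred.

Since $|\bar h_t|\le1$, (11) and (12) bound the $L^2$ norm of the $t$th term by $CN^{-1/2}\rho^J$. Since $\bar h_t$ is an average of $h_t$, Lemma 2(iii) and (10) also bound it by $CN^{-1/2}e^{-c(n-t)}$. The smaller of these bounds is at most $CN^{-1/2}\rho^{3J/4}e^{-c(n-t)/4}$. Summing over $t$ proves the first claim in (6).

*The normalising constant.* The process
$$\mathcal M_t\triangleq\prod_{l=1}^t\frac{\pi_l^N(H_l)}{\mu_l^N(H_l)}$$
is a martingale with $\mathcal M_0=1$. The recursion for $H_t$ gives $\mathcal M_n=Z_n^N/Z_n$, which proves unbiasedness.

Each factor is at most $e^{B'}$, so $\mathcal M_{t-1}\le e^{B'J}\mathcal M_{t_0}$ when $J\geq1$. By (12),
$$\mathbb E[\mathcal M_{t-1}^2\,\mu_t^N(\mathsf G^c)]\le\rho^{2J}\,\mathbb E\mathcal M_{t_0}^2\le\rho^{2J}\,\mathbb E\mathcal M_{t-1}^2.$$
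When $J=0$, the left side vanishes. In both cases, (11) yields
$$\mathbb E\mathcal M_t^2\le(1+C\rho^{2J}/N)\,\mathbb E\mathcal M_{t-1}^2.$$
Iteration proves the last claim in (6). □

*Counting features.* By (2), the number of integer vectors $(i_a)$ with $\sum_a\gamma_a|i_a|\le k$ is at most
$$e^{sk}\prod_j\Big(\frac{1+e^{-s\gamma_j}}{1-e^{-s\gamma_j}}\Big)^J\le e^{sk+3J}.\tag{13}$$
This bounds both the number of multi-indices $p$ and the number of integer parts of vectors $\mathbf b$. With $m'\triangleq\#\{j:\gamma_j<w\}$, we obtain
$$K\le(2\cdot4^w)^{m'J}e^{2sk+6J},\qquad m_k\le e^{sk}.\tag{14}$$

*Counting operations.* The average of $\psi\circ\Gamma_t$ over a box is a weighted sum over the ancestors whose selection intervals meet the box. At each halving there are at most $CN$ pairs of a half-box and such an ancestor. While axis 0 is being halved, this holds because the intervals of the boxes are disjoint. Afterwards it holds because these intervals have length at most $N^{-2}$, whereas $\omega^i\ge e^{-B}/N$.

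For a given pair, each feature average is a product of at most $Jm_k$ factors. Each factor is determined by the ancestor's seeds or is the average of a univariate step function. Such averages are found by binary search in tables of partial sums, which have $O(m_kkQ)$ entries and are computed once.

Let $K_*\le K$ bound the number of features that can be nonzero for a given ancestor. If $K$ and $m_kkQ$ are at most $N$, a step therefore needs at most
$$CNRK_*Jm_k\log N\tag{15}$$
operations.

*Choice of parameters.* Take $w=1$, so that $m'=0$, and put $J\triangleq\lfloor\varepsilon\log N/(C_1s)\rfloor$ for a large constant $C_1$. If $J=0$, the cost is $O(N\log N)$.

If $J\ge1$, then $N\ge2^{C_1}$. By (14) and $s\ge\log2$, each of $K$, $m_k$, $Q$, $k$, $C_0^k$ and $\rho^{-J}$ is at most $e^{CsJ}\le N^{C\varepsilon/C_1}$, with $C$ independent of $C_1$. Also $\ell$ and $\Lambda$ are at most $C\log N$. For $C_1$ large enough, (9) holds and (15) is at most $CN^{1+\varepsilon}\log^2N$.

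In both cases $\rho^{3J/2}\le CN^{-c\varepsilon/s}$, and Lemma 4 completes the proof. □

### A.4 Proof of Theorem 2

Put $\gamma_0\triangleq1$. Let $D_n$ be the number of words over $\{0,\dots,m\}$ whose grades sum to $n$. Then $D_n\ge1$, and $D_n=\sum_{j=0}^mD_{n-\gamma_j}$ for $n\ge\gamma_m$. By (2) and induction, $D_n\ge e^{s(n-\gamma_m)}$.

Let $n\geq1$ be minimal with $e^{s(n-\gamma_m)}\ge2nN$. Then $n=(1+o(1))\log N/s$. Select $D\triangleq2nN$ of the words.

To the word $(j_1,j_2,\dots)$ attach the monomial $\prod_t2u_{t,j_t}$, where $2u_{t,0}\triangleq1$. Two words with the same monomial differ only in trailing zeros, so they coincide if their total grades agree. The selected monomials are therefore distinct, and orthonormal under $\lambda^{\otimes n}$. Let $e(u)\in\mathbb R^D$ be the vector of these monomials divided by $\sqrt D$.

Let $\Theta$ be a standard Gaussian element of the space of symmetric $D\times D$ matrices with the trace inner product. Put
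$$f_\Theta(u)\triangleq e(u)^{\mathsf T}\Theta e(u),\qquad\text{so that}\quad\nu_n(f_\Theta)=\langle\Theta,\mathrm{Id}/D\rangle.$$

*The estimation error.* Condition on the internal randomness of the estimator and on its evaluations at $u^1,\dots,u^{D/2}$. These are adaptively chosen linear measurements of $\Theta$. Hence $\Theta$ remains Gaussian, and its component orthogonal to the matrices $e(u^i)e(u^i)^{\mathsf T}$ remains standard.

Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the orthogonal complement of the vectors $e(u^i)$. It is orthogonal to all these matrices and has rank at least $D/2$. The conditional variance of $\nu_n(f_\Theta)$ is thus at least
$$\frac{\langle\Pi,\mathrm{Id}/D\rangle^2}{\langle\Pi,\Pi\rangle}\ge\frac1{2D}.$$
A Gaussian variable is at least half a standard deviation away from any given point with probability above $0.6$. Any estimator of $\nu_n(f_\Theta)$ therefore errs by at least $(8D)^{-1/2}$ with probability above $0.6$.

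*The size of $f_\Theta$.* The function $e(u)^{\mathsf T}\Theta e(u')$ is affine in each coordinate of $(u,u')$. Its modulus on $\mathsf I^n\times\mathsf I^n$ is thus largest at one of the $4^{mn}$ vertices, where it is centred Gaussian with variance at most 1. With probability at least $0.9$,
$$\sup_{\mathsf I^n}|f_\Theta|\le\bar f\triangleq\sqrt{2\log(20\cdot4^{mn})}.$$

Work on this event, and let $z\in\mathsf D^n$. Since $|2z_a|\le3^{\gamma_a}/2$, we can write $2z_a=(3\mathrm i)^{\gamma_a}(x_a+3\mathrm iy_a)$ with real $x_a,y_a$ and $|x_a|+|y_a|\le1$. The polynomial
$$\zeta\mapsto f_\Theta\big((\zeta^{\gamma_a}(x_a+\zeta y_a)/2)_a\big)$$
has degree at most $4n$ and is bounded by $\bar f$ on $[-1,1]$. By Bernstein's growth inequality, a polynomial of degree $h$ bounded by 1 on $[-1,1]$ has modulus at most $(3+\sqrt{10})^h$ at $3\mathrm i$. Hence $|f_\Theta(z)|\le7^{4n}\bar f$.

It follows that $f\triangleq\rho^nf_\Theta/(2\cdot7^{4n}\bar f)$ satisfies $[f]\le1$ on this event. The scaling is deterministic, so the error bound applies to $f$ with the same factor. Both events occur with probability at least $1/2$. The worst-case MSE is consequently at least
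$$\frac{\rho^{2n}}{64\cdot7^{8n}\bar f^2D}=N^{-1-[2\log(1/\rho)+8\log7+o(1)]/s}.\qquad\square$$

### A.5 Proof of Theorem 3

Keep $k=\kappa J$, and put
$$\sigma\triangleq\min\Big\{\frac12,\frac{\log(1/\rho)}{7\kappa}\Big\},\qquad w\triangleq\lceil\sigma^{-1}\log(S/\sigma)\rceil.$$
Below, $C'$ denotes constants that may also depend on $S$.

By (2), $s\le\log(1+eS)$. Also $m'\le Se^{\sigma w}$, so (14) gives $K\le e^{C'J}$. Take $J\triangleq\lfloor\log N/C_2\rfloor$, with $C_2$ large in terms of $(B,\rho,\tau,S)$. For $N\ge C'$ we then have $k\ge w$, condition (9) holds, and $K$, $m_kkQ$ and $\rho^{-2J}$ are at most $N$. Lemma 4 gives (6) with $\delta_N=C\rho^{3J/2}/N$.

It remains to bound (15). We have $m_k\le Se^{\sigma k}$, and hence $R\le C'e^{\sigma k}\log N$. Moreover,
$$\sum_je^{-2\sigma\gamma_j'}\le Se^{-\sigma w}\le\sigma\le\tfrac12.$$
The number of multi-indices $p$ is therefore at most
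$$e^{2\sigma k}\prod_j(1-e^{-2\sigma\gamma'_j})^{-J}\le e^{2\sigma k+2\sigma J}\le e^{4\sigma k}.$$
Given the ancestor, only the part of $\mathbf b$ belonging to the newest seed can vary. Its number of values is at most
$$(2\cdot4^w)^{m'}e^{\sigma k}\prod_j\frac{1+e^{-\sigma\gamma_j}}{1-e^{-\sigma\gamma_j}}\le C'e^{\sigma k}.$$
Thus $K_*\le C'e^{5\sigma k}$. By (15) and $e^{7\sigma k}\le\rho^{-J}$, the total work per step is at most
$$\mathcal W_N\triangleq C'N\rho^{-J}\log^3N.$$

Now $\delta_N\mathcal W_N\le C'\rho^{J/2}\log^3N\le C'N^{-2\theta}$ for some $\theta>0$, and $\mathcal W_N\le C'N^2$. Hence $\delta_N\le C'\mathcal W_N^{-1-\theta}$. Finally, take the largest $N$ with $\mathcal W_N\le\mathcal W$. The ratio $\mathcal W_{N+1}/\mathcal W_N$ is bounded, so the theorem follows. □

### A.6 Proof of Proposition 3

By Cauchy's estimates, the first two derivatives of $F_n$ and the first derivatives of $\log G_n$ and $f$ are bounded on $\mathsf U_{r/2}$ by some $B_1\ge1$ depending only on $(r,\bar B)$. Complexification preserves operator norms. Hence there is $r'\le r/2$, depending only on $(r,\bar B,\rho_0)$, such that $\|\partial_xF_n\|\le\rho\triangleq(1+\rho_0)/2$ on the convex set $\mathsf U_{r'}$. Put $\tau\triangleq r'(1-\rho)/(2B_1)\le1/4$.

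Given $z\in\mathsf D^n$, choose $u\in\mathsf I^n$ with $\|z_t-u_t\|_\gamma<\tau$ for all $t$. By induction,
$$\|\xi_t(z)-\xi_t(u)\|\le\rho\|\xi_{t-1}(z)-\xi_{t-1}(u)\|+B_1\tau\le r'/2.$$
All pairs $(\xi_{t-1}(z),z_t)$ therefore lie in $\mathsf U_{r'}$, and the compositions are holomorphic on $\mathsf D^n$.

Let $z,z'$ share their last $i\ge2$ seeds. After the first shared seed, the states differ by at most $\bar B$, and each later shared seed contracts the difference by $\rho$. The values of $\log G_n$, and those of $f(\xi_n)$, thus differ by at most $B_1\bar B\rho^{i-2}$. For $i\le1$ they differ by at most $\bar B$. Both claims follow with $B\triangleq B_1\bar B/\rho^2$. □
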